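# Optimal Stealth and Detection for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed Reinforcement Learning (RL) agents can be monitored, so the most dangerous attacks are those that monitoring cannot reveal. McMahan, Wu, Zhu, and Xie showed that optimal state, observation, action, and reward attacks can be computed in polynomial time when stealth means that each manipulation lies in a prescribed set. We study their model under statistical stealth: everything the victim sees must be distributed as if there were no attack. We prove that finding an optimal undetectable attack is EXP-complete for a finite horizon given in unary, and is uncomputable with discounting. Both results rule out approximation. They hold for a memoryless two-action victim, using only observation perturbations drawn from sets of constant size. The same proof shows that causal optimal transport between Markov chains and multistage stochastic linear programming are EXP-complete. In contrast, suppose the horizon is finite, some detectability is tolerated, and each observation is consistent with a bounded number of states. We then give fully polynomial-time approximation schemes for the optimal stealthy attack and for the optimal joint choice of a policy and a detector. Both schemes handle all four attack surfaces at once.

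## 1 Introduction

RL agents increasingly control systems in which failure is costly. An attacker who can tamper with an agent's sensors or actuators may cause such a failure deliberately. The agent has two ways to protect itself. It can behave robustly, and it can notice that something is wrong and call for help.

McMahan et al. (2024) developed a general model for the first option. Their attacker manipulates states, observations, actions, and rewards, and it counts as stealthy if every manipulation belongs to a given feasible set. The optimal attack then solves a Markov Decision Process (MDP) of polynomial size. They conclude that robustness may be of little use against a strong attacker, and that the victim needs detection to narrow the attacker's options.

Detection imposes a different kind of constraint. A sequence of individually plausible observations may be very unlikely under the true dynamics. To evade every detector, the attacker must reproduce the distribution of the victim's entire experience. This raises two questions. How much can an attacker gain without being detected? How should the victim choose its policy and its detector together?

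**Our Contributions.** On the attacker's side, we show that statistical stealth turns a polynomial-time problem into a provably intractable one. With observation attacks, the optimal undetectable attack is EXP-complete for a finite horizon (Theorem 1). No polynomial-time algorithm exists, without any complexity assumption. Unless PSPACE = EXP, the problem is also harder than finite-horizon planning in a partially observable MDP (POMDP). With discounting, no algorithm can tell whether sabotage can be hidden perfectly or is eventually exposed with probability one. Without observation attacks, optimal undetectable attacks remain polynomial-time computable (Proposition 2).

We then identify a tractable regime. Let the *ambiguity* $k$ be the largest number of states that can be displayed as the same observation. Our lower bounds hold for constant $k$. Yet for every constant $k$, a positive tolerance for detection yields a fully polynomial-time approximation scheme (FPTAS) for the finite-horizon attack (Theorem 2).

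On the victim's side, we give an FPTAS for constant $k$ that chooses a policy and an alarm rule under a false-alarm constraint (Theorem 3). It competes with all history-dependent defenses and is robust to all history-dependent attacks.

### Related Work

Zhang et al. (2020) cast the optimal perceived-state attack as an MDP, and McMahan et al. (2024) extended this to all four surfaces. Kaplowitz et al. (2026) compute approximate history-dependent equilibria under observation attacks. Horák et al. (2023) give algorithms for general one-sided partially observable games. These works do not constrain the distribution of what the victim sees.

Statistical stealth was studied for linear systems by Bai, Pasqualetti, and Gupta (2017), and for action attacks by Russo and Proutiere (2022). Franzmeyer et al. (2024) introduced it for observation attacks in RL and trained such attacks empirically. Our undetectable attacks are their *perfect illusory attacks*, extended to four surfaces. The closest lower bounds are NP-hardness of deceiving a partially informed supervisor (Karabag, Ornik, and Topcu 2023) and undecidability of infinite-horizon trace refinement (Fijalkow, Kiefer, and Shirmohammadi 2020). The latter anticipates our infinite-horizon result. We know of no earlier exponential lower bound for a finite horizon.

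Hiding an attack is a causal transport problem, whose bicausal variant admits dynamic programming (Backhoff et al. 2017). It is also a multistage stochastic linear program. Dyer and Stougie (2006) proved PSPACE-hardness for such programs when the randomness depends on the decisions.

Our lower bound combines four known devices:

- the stack encoding of Siegelmann and Sontag (1995);
- recursive doubling (Savitch 1970; Fischer and Rabin 1974);
- convex hulls of disjunctions (Balas 1998);
- folding descriptions of convex curves (Ben-Tal and Nemirovski 2001; Yarotsky 2017; Beach, Hildebrand, and Huchette 2022).

Our algorithms build on belief grids (Lovejoy 1991) and promised values (Abreu, Pearce, and Stacchetti 1990).

## 2 Attack Surfaces

**MDPs.** The environment is a fully observable MDP $M=(\mathcal S,\mathcal A,P,R,s_0)$ with rational data and finitely supported rewards. Time is $t=0,\dots,H-1$ with $H$ given in unary, or is infinite with discount $\gamma<1$. The victim knows $s_0$.

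**Adversarial Interaction.** A step begins with a true state $s$ and a perceived state $o$. Initially both equal $s_0$. The victim chooses an action $a$, and then:

1. (*Action Attack*) The attacker replaces $a$ by $a^\dagger$.
2. (*Reward Attack*) It replaces $r\sim R(s,a^\dagger)$ by $r^\dagger$.
3. (*State Attack*) It replaces $s'\sim P(s,a^\dagger)$ by the next true state $s^\dagger$.
4. (*Observation Attack*) It displays $s^\dagger$ as $o^\dagger\in\mathcal B(s^\dagger)$.

The victim receives only the *signal* $z=(r^\dagger,o^\dagger)$. We write $o_z=o^\dagger$. The attacker sees everything that has happened, and it may randomize and use unlimited memory.

Each step gives the attacker a reward $g\in[0,1]$ and the victim a utility $u\in[0,1]$, specified by tables over the events of that step. The true utility need not equal the reported reward. Under a policy $\pi$ and an attack $\nu$, the expected totals are $V_1^{\pi,\nu}$ for the victim and $V_2^{\pi,\nu}$ for the attacker.

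**Attacker Constraints.** Every replacement comes from a given feasible set that contains the original element. The states consistent with an observation, and the ambiguity, are
$$C(o)=\{s: o\in\mathcal B(s)\},\qquad k=\max_o|C(o)|.$$
Thus $k=1$ means that there are no observation attacks. If perceived positions in a planar grid can be shifted by one cell along each axis, then $k\le 9$ for every grid size.

**One-Step Attacks.** A randomized plan for one step determines a law $p$ of $(s^\dagger,z)$ and expected payoffs $\bar g,\bar u$. Let $\mathcal D(s,o,a)$ be the set of these triples $(p,\bar g,\bar u)$. A step is a decision tree of polynomial size, and $\mathcal D(s,o,a)$ is a linear image of that tree's flow polytope. Hence, for a variable $x\geq0$, membership in $x\,\mathcal D(s,o,a)$ is expressed by polynomially many linear constraints. We write $p_0(z\mid o,a)$ for the signal law without an attack.

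## 3 Optimal Stealthy Attacks

**Attacker's Goal.** The victim's *view* is the sequence $(a_0,z_0,a_1,z_1,\dots)$. Let $\mathbb P^{\pi,\nu}$ be its law under attack and $\mathbb P^{\pi}$ its law without one. Their total variation distance is the largest amount by which the attack raises any detector's alarm probability. In this section $\pi$ is a fixed Markovian policy.

**Definition 1** (Stealthy Attack Problem). For $\delta\in[0,1]$, let
$$\mathrm{OPT}_\delta=\sup\left\{V_2^{\pi,\nu} : d_{TV}(\mathbb P^{\pi,\nu},\mathbb P^{\pi})\le\delta\right\}.$$
An attack is *undetectable* if this distance is zero.

The value $\mathrm{OPT}_0$ is exactly the part of the attacker's gain that monitoring cannot remove.

**Proposition 1.** *For a finite horizon, there is a function $\psi$ of the view such that $\mathbb E^{\pi}\psi=0$ and $\mathbb E^{\pi,\nu}\psi\ge V_2^{\pi,\nu}-\mathrm{OPT}_0$ for every $\nu$.*

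Over repeated episodes, the running mean of $\psi$ therefore exposes any attacker whose long-run average reward exceeds $\mathrm{OPT}_0$.

When the victim sees the true state, undetectability can be enforced one step at a time.

**Proposition 2.** *If $k=1$, an optimal undetectable attack can be computed in polynomial time, for both finite and discounted horizons.*

**Hiding the State.** Observation attacks break this decomposition. The next signal must have the correct law given the victim's view, but it need not have that law given the true state. The attacker must therefore manage a conditional distribution over true states.

**Theorem 1.** *There is a constant $k_0$ for which the following hold. They hold even with two victim actions, a deterministic stationary $\pi$, and only observation attacks, where $\mathcal B$ is symmetric and $|\mathcal B(s)|\le k_0$.*

*(a) For a finite horizon, distinguishing $\mathrm{OPT}_0=1$ from $\mathrm{OPT}_0=0$ is EXP-hard. Conversely, $\mathrm{OPT}_\delta$ and an optimal attack can be computed in exponential time for every finite-horizon instance.*

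*(b) For any fixed discount $\gamma\in(0,1)$, no algorithm distinguishes instances with $\mathrm{OPT}_0=\gamma$ from instances with $\mathrm{OPT}_\delta\le\gamma\delta$ for all $\delta$.*

The gap in (b) is as large as possible. In these instances an unconstrained attacker earns $\gamma$, so attacking openly with probability $\delta$ already earns $\gamma\delta$.

The proof passes through a game with only linear rules.

**Definition 2** (Register Game). A register game has $m$ registers with values in $[0,1]$, initially zero, and a finite directed graph with a start node. There are three kinds of nodes.

- A *guess* has one successor. The prover overwrites one specified register with a value of its choice.
- A *fork* has two distinct successors. An opponent chooses between them.
- A *test* ends the play. The prover loses if a specified rational affine function of the registers is negative.

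The game is *winnable* if the prover has a strategy that never loses.

**Lemma 1.** *For some constant $m$, winnability is EXP-hard on acyclic graphs. It is undecidable on general graphs in which every node can reach a test.*

The difficulty is that the prover's winning strategies form a convex set. When asked to simulate a machine, the prover could blend several instructions. We prevent this by storing each number $c$ together with $c^2$. A point on a parabola is not an average of other points on or above it, so blending becomes impossible. The parabola can itself be checked by linear rules, and recursive doubling performs $2^n$ steps with $O(n)$ nodes.

Next, we store the registers in the conditional law of the hidden state. Consider a *shadow* Markov chain, a *clean* Markov chain, and a relation between their states. A *cover-up* is an online randomized rule that displays each shadow state as a related clean state, so that the displayed sequence has the law of the clean chain.

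**Lemma 2.** *Given an $m$-register game, one can construct in polynomial time two chains and a relation that admit a cover-up if and only if the game is winnable. Each state is related to at most $6m$ others.*

In Theorem 1, a single lie sends the system into the shadow chain. The attacker must then cover up everything that follows. The two lemmas also have consequences outside RL.

**Corollary 1.** *With the horizon in unary, the following problems are EXP-complete:*

1. *deciding whether the causal transport cost between two finite Markov chains is zero, for an additive cost with values in $\{0,1\}$ at each step;*
2. *deciding feasibility of a multistage stochastic linear program whose data follow a finite Markov chain independent of the decisions, even with a constant number of variables per stage.*

**Remark 1** (Slow Detection). Proposition 1 gives no useful bound on the time needed for detection. There are instances with $\mathrm{OPT}_0=0$ and an attack of value $1$ that takes $2^{2^{\Omega(H)}}$ episodes to detect with constant advantage.

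**Efficient Methods.** The finite-horizon lower bound uses probabilities with exponentially many digits. A positive tolerance makes this precision unnecessary.

**Theorem 2.** *For a finite horizon, any combination of attack surfaces, and $\epsilon,\delta\in(0,1]$, one can compute a finite-memory attack $\nu$ with*
$$d_{TV}(\mathbb P^{\pi,\nu},\mathbb P^\pi)\le\delta \qquad\text{and}\qquad V_2^{\pi,\nu}\ge\mathrm{OPT}_\delta-\epsilon$$
*in time $\mathrm{poly}(|M|)\cdot(kH/(\epsilon\delta))^{O(k)}$, where $|M|$ is the input size.*

The attacker tracks the relative probabilities of at most $k+1$ explanations of the view: one for each possible true state under attack, and one for the absence of an attack. It keeps this vector on a grid by private randomization. Because that randomization is exact, the stealth constraint is met with no violation.

## 4 Optimal Defense

We now let the victim act on its suspicions. At time $t$, it may raise an *alarm* instead of choosing an action. The alarm ends the episode and yields a given fallback utility $f_t(s)\in[0,H-t]$, for example the value of handing control to an operator. The policy and the alarm rule must be chosen together, since some actions expose manipulation better than others.

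**Definition 3** (Defense Problem with Detection). For a false-alarm level $\alpha$, let
$$\mathrm{DEF}_\alpha=\max\Big\{\min_\nu V_1^{\pi,\nu} : \mathbb P^\pi(\text{alarm})\le\alpha\Big\},$$
where $\pi$ ranges over randomized history-dependent policies.

The minimum ranges over all feasible attacks. We do not assume that the attacker tries to be stealthy.

**Theorem 3.** *For a finite horizon, any combination of attack surfaces, and $\epsilon,\alpha\in(0,1]$, one can compute a finite-memory defense with false-alarm probability at most $\alpha$ and worst-case value at least $\mathrm{DEF}_\alpha-\epsilon$. The running time is $\mathrm{poly}(|M|)\cdot(2H/(\epsilon\alpha))^{O(k)}$. The guarantee holds even if the attacker can read the victim's current memory.*

The victim remembers a promised value for each state in $C(o)$ and its remaining false-alarm budget. A linear program decides whether these promises can be kept for one more step.

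**Remark 2** (No Alarm). Removing the alarm gives an FPTAS, for constant $k$, for the finite-horizon zero-sum defense problem of McMahan et al. with perceived-state attacks. For unbounded $k$, that problem contains POMDP planning.

**Unlimited Monitoring.** By Proposition 1, a victim that monitors many episodes ultimately faces only what undetectable attacks can achieve. The corresponding defense value, without the alarm action, is
$$\mathrm{SEC}=\sup_\pi\ \inf\{V_1^{\pi,\nu}:\mathbb P^{\pi,\nu}=\mathbb P^\pi\}.$$

**Proposition 3.** *If $k=1$, then $\mathrm{SEC}$ is attained by a deterministic Markovian policy computable in polynomial time. If $k\le k_0$, distinguishing $\mathrm{SEC}=0$ from $\mathrm{SEC}=1$ is EXP-hard for a finite horizon and undecidable with discounting.*

## 5 Conclusions

We studied attack and defense when stealth is judged by a statistical detector. Without observation attacks, undetectable attacks and the defenses against them remain easy to optimize. With even a constant amount of ambiguity about the state, perfect stealth becomes EXP-complete, and it becomes uncomputable with discounting. For a finite horizon and bounded ambiguity, positive tolerances restore polynomial-time approximation for both players.

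Two questions remain open. Our constant $k_0$ comes from a universal machine, and we do not know the smallest ambiguity at which hardness begins. We also do not know whether the exponential dependence on $k$ in Theorem 2 is necessary when $\delta$ is constant.

## Appendix A: Proofs for Optimal Stealthy Attacks

**The View Program.** To a view prefix ending at $(t,o)$, attach a vector $\xi=(x,y)\in\mathbb R_+^{C(o)}\times\mathbb R_+$. Here $x(s)$ is the probability under attack of this prefix together with true state $s$, and $y$ is the probability of the prefix without attack. The empty prefix has $\xi=(1,1)$.

A *move* selects $(p_{s,a},\bar g_{s,a},\bar u_{s,a})\in\mathcal D(s,o,a)$ for each $s$ and $a$. It earns $\sum_{s,a}x(s)\pi_t(a\mid o)\bar g_{s,a}$ and produces children $\xi_{a,z}$ with
$$x_{a,z}(s')=\pi_t(a\mid o)\sum_s x(s)\,p_{s,a}(s',z),\qquad y_{a,z}=\pi_t(a\mid o)\,y\,p_0(z\mid o,a).\tag{1}$$

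Every attack determines moves, by conditioning on the prefix, the true state, and the action, and using convexity of $\mathcal D$. Conversely, any choice of moves is an attack. With $\operatorname{ex}(\xi)=\max\{0,\sum_s x(s)-y\}$, the total variation distance is the sum of $\operatorname{ex}(\xi)$ over complete views.

Take the products $x(s)\cdot(p_{s,a},\bar g_{s,a},\bar u_{s,a})$ as variables, and add an upper-bounding variable for each $\operatorname{ex}(\xi)$. For a finite horizon, Definition 1 becomes a linear program of exponential size. This proves the upper bound in Theorem 1(a).

**Proof of Proposition 1.** By the view program, the achievable pairs $(\mathbb P^{\pi,\nu},V_2^{\pi,\nu})$ form a polytope. The constraint $\mathbb P^{\pi,\nu}=\mathbb P^\pi$ is satisfied by not attacking. Linear programming duality gives multipliers $\psi$ such that, for all $\nu$,
$$V_2^{\pi,\nu}-(\mathbb E^{\pi,\nu}\psi-\mathbb E^\pi\psi)\le \mathrm{OPT}_0.$$
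Subtract the constant $\mathbb E^\pi\psi$ from $\psi$. ∎

**Proof of Proposition 2.** An attack is undetectable exactly when the next signal has conditional law $p_0(\cdot\mid o,a)$ after every prefix and action of positive probability. Since $k=1$, the true state is $o$, so the conditional one-step attack lies in $\mathcal D(o,o,a)$.

Let $g^*(o,a)$ be the maximum of $\bar g$ over the elements of this set whose signal law is $p_0(\cdot\mid o,a)$. This is a linear program of polynomial size. Under every undetectable attack, the pairs $(o_t,a_t)$ have their unattacked law. The attack's value is therefore at most the value of $\pi$ in $M$ with reward $g^*$. Playing the maximizers attains this bound. ∎

**Proof of Lemma 1.**

*Step 1: Programming with register games.* A subgame *checks* a set if it is winnable exactly when certain designated registers lie in that set.

To assert a linear inequality, fork between a test and the rest of the game. Two inequalities assert an equality. To assign a register an affine function of the other registers, guess it and assert equality. A fork checks an intersection, and guesses check a projection. A subgame with nothing left to check ends in the test $0\ge0$.

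Suppose a subgame checks a relation $T(X,Y)$ between two blocks of constantly many registers. Write $T^L$ for its $L$-fold composition. To check $T^{2L}(X,Y)$, guess a block $Z$ and fork. One branch sets $Y:=Z$, and the other sets $X:=Z$. Both branches then enter the same copy of the subgame for $T^L$. Reusing $Z$, we can check $T^{2^n}$ with one additional block, $O(n)$ additional nodes, and no new cycles.

We can also check that an infinite $T$-sequence starts at $X$. Guess $Y$ and fork. One branch checks $T(X,Y)$, and the other sets $X:=Y$ and repeats.

*Step 2: Checking a parabola.* Relate $(\mu,b,e)$ to $(\mu',b',e')$ in $[0,1]^3$ when
$$\mu'=\mu,\qquad b'\le 2b,\qquad b'\le 2\mu-2b,\qquad 4e\le b'+e'.\tag{2}$$
For $L\geq1$, let $Q_L$ be the set of starting points of $L$-step sequences whose last $e$ is zero. Let $Q_\infty$ be the set of starting points of infinite sequences. By Step 1, we can check $Q_\infty$, and we can check $Q_{2^n}$ acyclically with $O(n)$ nodes.

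We claim that every point of $Q_L$ or $Q_\infty$ with $\mu>0$ satisfies
$$e\le b-b^2/\mu.\tag{3}$$
Let $d=e-b+b^2/\mu$, and define $d'$ in the same way. The middle constraints of (2) say that $\mu-b'\ge|\mu-2b|$. Together with the last constraint, this gives
$$d'-4d\ \ge\ \frac{(\mu-b')^2-(\mu-2b)^2}{\mu}\ \ge\ 0.$$
A positive $d$ thus grows by a factor of at least four at each step. This is impossible in an infinite sequence, because $d$ is bounded for fixed $\mu$. It is impossible in a finite sequence, because the last point has $e=0$ and $b\le\mu$, and hence $d\le0$. This proves (3).

Conversely, $(0,0,0)$ lies in all these sets. Starting from $(1,b,b-b^2)$, take $b'=\min\{2b,2-2b\}$ and $e'=b'-b'^2$. Then (2) holds, so the point lies in $Q_\infty$. If $2^Lb$ is an integer, then $L$ steps bring $b$ to $0$ or $1$, where $e=0$. In that case the point also lies in $Q_L$.

*Step 3: Encoding a machine.* Fix a deterministic universal machine with two binary stacks and polynomial simulation overhead. It is undecidable whether this machine runs forever on an input $w$. It is EXP-hard to decide whether it performs at least $2^n$ steps, with $n$ in unary. To see the latter, simulate an exponential-time decider, loop forever on acceptance, and halt on rejection. We may assume that $n$ is at least $|w|$ and at least the number of control states.

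Encode a stack $w_1w_2\cdots$, top first, as $\sum_i(2w_i+1)4^{-i}$. This number lies in $\{0\}$, $[1/4,1/2]$, or $[3/4,1]$ according to whether the stack is empty, has top $0$, or has top $1$. Pushing a bit and popping a known bit are affine maps. Encode the control states by distinct multiples of $2^{-n}$ in $[0,1]$.

A configuration is now a point $c\in[0,1]^3$. There are constantly many instructions $j$, one for each non-halting control state and each pair of stack cases. Instruction $j$ applies on a closed box $G_j$, and these boxes are pairwise disjoint. It acts coordinatewise by
$$c_i\mapsto\kappa_{ji}c_i+\beta_{ji}.$$
Halting configurations lie in no box. During the first $2^n$ steps, each stack has length at most $2^{n+1}$. All coordinates are therefore multiples of $2^{-L}$, where $L=2^{n+2}$.

*Step 4: Checking one machine step.* Let $Q=Q_L$ in the acyclic case and $Q=Q_\infty$ otherwise. The *lift* of a configuration $c$ is the pair $(c,q)$ with $q_i=c_i^2$.

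Define $T((c,q),(c',q'))$ to hold if there are $\mu_j\in[0,1]$ and $c_j,q_j\in[0,1]^3$ such that, for all $i$ and $j$,
$$\sum_j\mu_j=1,\qquad\sum_jc_j=c,\qquad\sum_jq_j=q,$$
$$c_j\in\mu_jG_j,\qquad(\mu_j,\ c_{ji},\ c_{ji}-q_{ji})\in Q,$$
$$c'_i=\sum_j(\kappa_{ji}c_{ji}+\beta_{ji}\mu_j),\qquad q'_i=\sum_j(\kappa_{ji}^2q_{ji}+2\kappa_{ji}\beta_{ji}c_{ji}+\beta_{ji}^2\mu_j).$$
Here $j$ always indexes instructions and $i$ indexes coordinates. By Steps 1 and 2, this relation can be checked with constantly many registers.

Suppose $(c,q)$ is a lift and $T$ holds. If $\mu_j=0$, then $c_j=0$, and so $q_j=0$ because $c_{ji}-q_{ji}\ge0$. If $\mu_j>0$, then (3) gives $q_{ji}\ge c_{ji}^2/\mu_j$. Hence, in each coordinate,
$$c_i^2=\sum_jq_{ji}\ \ge\sum_{j:\mu_j>0}\frac{c_{ji}^2}{\mu_j}\ =\ c_i^2+\sum_{j:\mu_j>0}\mu_j\Big(\frac{c_{ji}}{\mu_j}-c_i\Big)^2.$$
Every $j$ with $\mu_j>0$ thus satisfies $c=c_j/\mu_j\in G_j$. Since the boxes are disjoint, there is exactly one such $j$, and it has $\mu_j=1$. It follows that $c$ is non-halting and that $(c',q')$ is the lift of its successor.

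Conversely, each true machine step satisfies $T$, within the first $2^n$ steps when $Q=Q_L$. Put all the weight on the applicable instruction and use the last paragraph of Step 2.

*Step 5: The game.* Set $X$ to the lift of the initial configuration. In the acyclic case, guess $Y$ and check $T^{2^n}(X,Y)$. The game has $O(n)$ nodes, and it is winnable exactly when the machine performs $2^n$ steps. In the general case, check that an infinite $T$-sequence starts at $X$. This game is winnable exactly when the machine runs forever. In both games the number of registers is an absolute constant, and every node can reach a test. ∎

**Proof of Lemma 2.** Both chains walk through the game graph and resolve forks by fair coins. A *round* begins at the start node $v_0$ and ends one step after a test. The chains then begin a new round.

*The clean chain.* Each node $v$ has three states $v^{\rm live},v^{\rm exit},v^{\rm idle}$. Each test $v$ also has outcome states $\mathrm{yes}_v,\mathrm{no}_v,\mathrm{end}_v$. A round starts at $v_0^{\rm live}$.

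- From a live fork, the next node is live.
- From a live guess, the next node is live or exit, with probability $1/2$ each.
- From a live test, the outcome is yes or no, with probability $1/2$ each.
- From an exit or idle state, the next node is idle, or the outcome is end if the current node is a test.

*The shadow chain.* Its states are tuples $(v,i,\sigma,f)$, with a *label* $(i,\sigma)\in[m]\times\{+,-\}$ and a flag $f\in\{\rm keep,drop,free\}$. Each test also has outcomes $\mathrm{good}_v,\mathrm{bad}_v$. A round starts at $(v_0,i,-,\mathrm{keep})$ with $i$ uniform. Transitions ignore the current flag.

- At a fork, the label is preserved and the new flag is keep.
- At a guess of register $i$, a label $(j,\sigma)$ with $j\ne i$ is preserved, and the new flag is keep or drop with probability $1/2$ each. A label with index $i$ receives a fresh uniform sign and the flag free.
- At a test of $\ell(x)=\ell_0+\sum_i\ell_ix_i\ge0$, the outcome is bad with probability $\frac12-(\ell_0+m\ell_i\mathbf 1\{\sigma=+\})/\Lambda$, and good otherwise. Here $\Lambda\ge1$ is large enough to make these numbers probabilities.

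*The relation.* The allowed displays are as follows.

| Shadow state | Related clean states |
|---|---|
| $(v,i,\sigma,\mathrm{keep})$ | $v^{\rm live},\ v^{\rm idle}$ |
| $(v,i,\sigma,\mathrm{drop})$ | $v^{\rm exit},\ v^{\rm idle}$ |
| $(v,i,\sigma,\mathrm{free})$ | $v^{\rm live},\ v^{\rm exit},\ v^{\rm idle}$ |
| $\mathrm{bad}_v$ | $\mathrm{no}_v,\ \mathrm{end}_v$ |
| $\mathrm{good}_v$ | $\mathrm{yes}_v,\ \mathrm{no}_v,\ \mathrm{end}_v$ |

Say that a label distribution *encodes* $x\in[0,1]^m$ if it gives $(i,+)$ mass $x_i/m$ and $(i,-)$ mass $(1-x_i)/m$. The initial distribution encodes $0$.

*From a cover-up to a strategy.* Every path from $v_0$, displayed entirely as live, has positive clean probability. We show by induction that the label distribution conditional on this display encodes a legal register vector. A cover-up cannot display idle or end directly after a live state, since these transitions have clean probability zero.

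At a fork, the next display is forced and is independent of the label. The encoded vector is unchanged.

At a guess of register $i$, the keep states have total mass $(m-1)/(2m)$ and must be shown as live. The drop states must be shown as exit. Each of the two free states has mass $1/(2m)$. Let $\rho_+$ and $\rho_-$ be their conditional probabilities of being shown as live. Matching the clean chain requires
$$\frac{m-1+\rho_++\rho_-}{2m}=\frac12,$$
so $\rho_++\rho_-=1$. Conditional on live, the label distribution then encodes $x$ with $x_i$ replaced by $\rho_+$. The number $\rho_+$ depends only on the path, and we take it as the prover's guess.

At a test, bad has conditional probability $\frac12-\ell(x)/\Lambda$. It must be displayed as no, which has clean probability $1/2$. Hence $\ell(x)\ge0$, and the prover never loses. This argument uses only the first round.

*From a strategy to a cover-up.* While the display is live, use the forced displays above. When the winning strategy guesses $\rho$, take $\rho_+=\rho$ and $\rho_-=1-\rho$. At a live test, bad has some conditional probability $\beta\le1/2$. Display good as no with probability $(1/2-\beta)/(1-\beta)$, and as yes otherwise.

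After an exit, display idle states and finally end. These displays have the clean law, because the walk through the graph does not depend on the label. Repeating this independently in each round gives a cover-up. ∎

**Proof of Theorem 1.** Take the two chains of Lemma 2 for a game from Lemma 1. Add an initial state that moves uniformly to one of two states $h_0,h_1$. At $h_b$, action $b$ starts the clean chain and action $1-b$ starts the shadow chain. Actions have no other effect, and the reported reward is always zero.

The victim plays $b$ when it perceives $h_b$, and plays $0$ elsewhere. Let $\mathcal B$ be the reflexive and symmetric closure of the relation in Lemma 2 together with the pair $(h_0,h_1)$. Then $k\le k_0:=6m+1$.

Let $E$ be the event that the victim takes the action that starts the shadow chain. The attacker receives $1$ at that step and nothing otherwise. Its value is $\Pr(E)$ for a finite horizon and $\gamma\Pr(E)$ with discounting.

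*Winnable games.* The attacker swaps $h_0$ and $h_1$, which leaves the displayed bit uniform and makes $E$ certain. It then runs the cover-up. This attack is undetectable and has the largest possible value.

*Unwinnable games, part (a).* Let $H$ be the number of nodes plus two, so that the view contains the whole first round. Suppose an undetectable attack has $\Pr(E)>0$. Condition on a displayed bit for which $E$ has positive probability.

Without an attack, shadow states never appear, so the attacker almost surely never displays one. Outside $E$, it must therefore report the clean chain truthfully. The remaining view has the clean law overall, and it also has the clean law outside $E$ whenever that event has positive probability. It must then have the clean law conditional on $E$. This is a cover-up of the first round, so the game is winnable, a contradiction. Thus $\mathrm{OPT}_0=0$, and (a) follows from Lemma 1.

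*Unwinnable games, part (b).* Every feasible display identifies the current node or the completion of a test, so rounds can be read from the view. They are almost surely finite because every node can reach a test.

Let $\mathcal L_T$ be the set of laws that an attacker can give to the first $T$ displays of a shadow round, padded if the round ends earlier. This set is compact and convex. Suppose it contains the corresponding clean law for every $T$. Behavioral strategies form a compact product of simplices, and the strategies matching the first $T$ displays form nonempty nested closed subsets. Some strategy then matches the whole round, which makes the game winnable.

So for some $T$, the clean law lies outside $\mathcal L_T$. By separation, there is a bounded function $\psi$ of these $T$ displays with clean mean $0$ and mean at least $1$ under every law in $\mathcal L_T$.

Let $F$ be the event that the running average of $\psi$ over rounds has limit inferior at least $1$. Without an attack, rounds are independent and identically distributed, so $\mathbb P^\pi(F)=0$. On $E$, the law of each round given the past lies in $\mathcal L_T$. By the strong law for bounded martingale differences, $F$ occurs almost surely on $E$. Therefore every attack satisfies
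$$d_{TV}(\mathbb P^{\pi,\nu},\mathbb P^\pi)\ge\Pr(E).$$
This gives $\mathrm{OPT}_\delta\le\gamma\delta$, and (b) follows from Lemma 1. ∎

**Proof of Corollary 1.** Both problems are linear programs of exponential size.

For the first, a causal coupling is precisely an online randomized rule that generates the second chain from the first. Assign cost $0$ to related pairs and cost $1$ to all other pairs. The optimal cost is zero exactly when a cover-up exists, so Lemmas 1 and 2 apply.

For the second, take an acyclic register game, resolve forks by fair coins, and make tests absorbing. The current node is the random data, and the registers are the stage variables. Constrain each register to keep its previous value unless it is being guessed, and impose the tested inequalities. A feasible nonanticipative solution is exactly a winning strategy. ∎

**More Details of Remark 1.** Let $T(x,x')$ be the relation $x'=x/2$. Consider the game that sets $X=1$, guesses $Y$, and checks both $T^{2^n}(X,Y)$ and $Y\le0$. It has $\Theta(n)$ nodes and is unwinnable, so the instance from Theorem 1 has $\mathrm{OPT}_0=0$.

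Following the halving sequence violates only the test $Y\le0$, and only by $2^{-2^n}$. Use the display rule of Lemma 2, showing good as yes at that test. Every conditional signal law is then within $2^{-2^n}$ of the clean one in total variation. Over $N$ episodes, the distance between the views is at most $NH2^{-2^n}$.

**Proof of Theorem 2.** Let $N$ be the smallest even integer that is at least $4H^2(k+1)/(\epsilon\delta)$. Let $\Gamma_o$ be the set of vectors $\xi=(x,y)$ at observation $o$ whose entries are multiples of $1/N$ and sum to one. Then $|\Gamma_o|\le(N+1)^k$.

*The program.* For each $t$, $o$, and $\xi\in\Gamma_o$, introduce a weight $W_{t,o,\xi}\ge0$. For $t<H$, also introduce a move scaled by this weight. At time zero, place weight $2$ on $(s_0,(\frac12,\frac12))$ and zero elsewhere.

Split each scaled child from (1) among grid points:
$$W_{t,o,\xi}\ \xi_{a,z}=\sum_{\xi'\in\Gamma_{o_z}}w_{t,o,\xi,a,z,\xi'}\ \xi',\qquad w\ge0.\tag{4}$$
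Require $W_{t+1,o',\xi'}$ to equal the sum of the coefficients $w$ that lead to $(o',\xi')$. Maximize the total earnings subject to
$$\sum_{o,\xi}W_{H,o,\xi}\operatorname{ex}(\xi)\le\delta.\tag{5}$$
This is a linear program of the claimed size. Not attacking is feasible with zero excess, since every child is then a multiple of a grid point with $x(o)=y=\frac12$.

*Every solution is a stealthy attack.* The attacker remembers a grid point $\xi$ and plays its move. After action $a$, signal $z$, and new true state $s'$, it draws the next point $\xi'=(x',y')$ with probability proportional to $w\,x'(s')$. For the analysis, also label an unattacked run by drawing $\xi'$ with probability proportional to $w\,y'$.

Consider a view prefix $\omega$ together with all its labels, the last of which is $\xi$. Its probabilities under attack, listed by true state, and its probability without attack form a vector $c(\omega)\xi$ for a scalar $c(\omega)$. This holds initially with $c=2$. By (4), it is preserved with
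$$c(\omega,a,z,\xi')=c(\omega)\,\frac{w_{t,o,\xi,a,z,\xi'}}{W_{t,o,\xi}}.$$
The same induction shows that the scalars of the prefixes ending at $(t,o,\xi)$ sum to $W_{t,o,\xi}$. In particular, points of weight zero are never reached.

The attack's value therefore equals the objective, and the distance between the labeled views equals the left side of (5). Erasing the labels cannot increase that distance.

*The program is nearly optimal.* For $\lambda\ge0$, define $U_H(o,\xi)=-\lambda\operatorname{ex}(\xi)$ and
$$U_t(o,\xi)=\max_{\text{moves}}\Big\{\text{earnings}+\sum_{a,z}U_{t+1}(o_z,\xi_{a,z})\Big\}.$$
The view program gives $U_0(s_0,(1,1))\ge\mathrm{OPT}_\delta-\lambda\delta$. For a fixed move, the map (1) is linear and does not increase total $\ell_1$ distance. By induction, $U_t$ is positively homogeneous and $(H-t+\lambda)$-Lipschitz in $\ell_1$.

Every probability vector is a convex combination of grid points obtained by rounding each coordinate up or down. This holds because an integer box intersected with a fixed integer coordinate sum is an integral polytope. These grid points are within $\ell_1$ distance $(k+1)/N$ of the vector.

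Let $\widehat U^\lambda$ be the program's optimum when (5) is removed and $\lambda$ times its left side is subtracted from the objective. At each grid point, choose a move optimal for $U_t$, and split each normalized child by the rounding above. The total weight at each time is $2$, so each step loses at most $2(H+\lambda)(k+1)/N$. Hence
$$\widehat U^\lambda\ge\mathrm{OPT}_\delta-\lambda\delta-\frac{2H(H+\lambda)(k+1)}{N}.$$

By duality, the constrained optimum equals $\widehat U^\lambda+\lambda\delta$ for some $\lambda\ge0$. This optimum is at most $H$, and not attacking shows that $\widehat U^\lambda\ge0$. Thus $\lambda\le H/\delta$, and the optimum is at least
$$\mathrm{OPT}_\delta-\frac{4H^2(k+1)}{\delta N}\ \ge\ \mathrm{OPT}_\delta-\epsilon.\qquad∎$$

## Appendix B: Proofs for Optimal Defense

**Proof of Theorem 3.** Let $\eta=\epsilon\alpha/(2H^2)$. A *promise* at observation $o$ is a pair $(v,\varphi)\in[0,H]^{C(o)}\times[0,2]$. We construct finite sets of promises backward in time, starting from $\mathcal E_H(o)=\{(0,0)\}$.

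Let $\mathcal E_t(o)$ contain every promise whose entries are multiples of $\eta$ and that has the following witness. There is a distribution $\theta$ on $\mathcal A\cup\{\text{alarm}\}$, and there are points $(v_{a,z},\varphi_{a,z})\in\operatorname{conv}\mathcal E_{t+1}(o_z)$, such that for all $s\in C(o)$,
$$v(s)\le\theta_{\rm alarm}f_t(s)+\sum_a\theta_a\min_{(p,\bar g,\bar u)\in\mathcal D(s,o,a)}\Big[\bar u+\sum_{s',z}p(s',z)\,v_{a,z}(s')\Big],\tag{6}$$
and
$$\varphi\ge\theta_{\rm alarm}+\sum_{a,z}\theta_a\,p_0(z\mid o,a)\,\varphi_{a,z}.\tag{7}$$

*Running time.* Write $\theta_a\cdot(v_{a,z},\varphi_{a,z})$ as a nonnegative combination of the points of $\mathcal E_{t+1}(o_z)$ with total weight $\theta_a$. Move $\theta_a$ inside the minimum in (6). Each minimum is then a linear program over a fixed flow polytope, with objective coefficients linear in the unknowns. Replacing it by its dual turns (6) and (7) into a linear feasibility problem. There are $(2H/\eta)^{O(k)}$ candidate promises for each $(t,o)$, which gives the stated running time.

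*Promises are kept.* The victim remembers a point of $\mathcal E_t(o)$ and draws its decision from the witness $\theta$. After action $a$ and signal $z$, it draws its next promise from the convex combination representing $(v_{a,z},\varphi_{a,z})$.

By backward induction, (6) guarantees expected remaining utility at least $v(s)$ from every true state $s$. This holds even if the attacker knows the current promise, because the next one is drawn only after $z$ is fixed. Similarly, (7) bounds the remaining false-alarm probability by $\varphi$.

*Little value is lost.* Fix any history-dependent policy and a view prefix ending at $(t,o)$. Let $v^*(s)$ be its worst-case continuation value from true state $s$. Let $\varphi^*$ be its continuation alarm probability from state $o$ without attack. Together with the corresponding quantities at the next prefixes, these satisfy (6) and (7) with equality, where $\theta$ is the policy's current decision rule.

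We claim that $\mathcal E_t(o)$ contains a promise with
$$v\ge v^*-(H-t)\eta,\qquad\varphi\le\varphi^*+(H-t)\eta.$$
This is immediate for $t=H$. For the inductive step, substitute the promises obtained for the next prefixes. Round the right side of (6) down and the right side of (7) up to multiples of $\eta$. Each rounding adds at most $\eta$ to the error. The results are in range, since the values lie in $[0,H-t]$ and $\varphi\le1+H\eta\le2$. This proves the claim.

Applying the claim to an optimal defense shows that $\mathcal E_0(s_0)$ contains a promise with $v\ge\mathrm{DEF}_\alpha-H\eta$ and $\varphi\le\alpha+H\eta$. Among the promises that satisfy the second inequality, choose one with the largest $v$. Follow it with probability $\alpha/(\alpha+H\eta)$, and otherwise follow any policy that never raises an alarm.

The false-alarm probability is at most $\alpha$. Since utilities are nonnegative, the worst-case value is at least
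$$\mathrm{DEF}_\alpha-H\eta-\frac{H^2\eta}{\alpha}\ \ge\ \mathrm{DEF}_\alpha-\epsilon.$$
For Remark 2, fix $\theta_{\rm alarm}=0$ and omit $\varphi$. ∎

**Proof of Proposition 3.** Suppose $k=1$. Let $u_*(o,a)$ be the minimum of $\bar u$ over the elements of $\mathcal D(o,o,a)$ whose signal law is $p_0(\cdot\mid o,a)$. The argument for Proposition 2 applies to any history-dependent policy. It shows that the policy's worst-case value under undetectable attacks equals its value in $M$ with reward $u_*$. Solving this MDP gives $\mathrm{SEC}$ and an optimal deterministic Markovian policy.

For hardness, modify the instance of Theorem 1 so that the victim has a single action. The initial state moves to a state *ok*, which a state attack may replace by *broken*. These two states can be displayed as each other. The state *ok* starts the clean chain, and *broken* starts the shadow chain. The victim receives utility $1$ in the first step if the resulting true state is *ok*, and receives nothing otherwise.

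An undetectable attack must display *ok*. By the conditioning argument in Theorem 1, it can select *broken* with positive probability only if the game is winnable. If the game is winnable, it can select *broken* with probability one and run the cover-up. Thus $\mathrm{SEC}=0$ for winnable games and $\mathrm{SEC}=1$ otherwise. Lemma 1 completes the proof. ∎
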